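# GEODESIC CONVEXITY OF GAUSSIAN ELLIPSOIDAL CHANCE CONSTRAINTS AT SMALL RISK LEVELS AND APPLICATIONS TO MINIMUM–VOLUME INVARIANT ELLIPSOIDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chance–constrained linear matrix inequalities with quadratic perturbations are usually handled by conservative approximation or by sampling. We show that a basic class of them has an exact convex structure. Let $B$ be a nondegenerate Gaussian matrix with arbitrary mean and Kronecker product covariance; when $B$ is a vector, this allows every nonsingular covariance. For every risk level $\epsilon\le 0.1$ and in all dimensions, the set of positive definite matrices $Z$ with $\Pr(B^TZB\preceq I)\ge1-\epsilon$ is geodesically convex, i.e., closed under matrix geometric means. Ordinary convexity can fail at every risk level, and geodesic convexity can fail when $\epsilon\ge0.48$. The proof rests on a Gaussian version of Prékopa's theorem that tolerates a defect in joint convexity, with a sharp and dimension–free constant. We apply the result to the chance–constrained minimum–volume invariant ellipsoid problem of Cheung, So and Wang, with a deterministic, nonzero and stable state matrix and with $B$ and $\epsilon$ as above. That problem has exactly one local optimum, jointly in the ellipsoid and the multiplier, and an iterative linearization reaches the optimal value to any prescribed accuracy.

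**Key words.** chance–constrained programming, linear matrix inequalities, geodesic convexity, log–concavity, Gaussian trace inequality, invariant ellipsoids

**AMS subject classifications.** 52A40, 60E15, 90C15, 90C22, 90C26

## 1. Introduction

A chance constraint asks that a decision be feasible with probability at least $1-\epsilon$. Its feasible set is known to be convex only in special cases, so it is commonly replaced by a smaller set that is easier to describe. Cheung, So and Wang [5] constructed such safe approximations for linear matrix inequalities with dependent perturbations, including those that are quadratic in a Gaussian vector. They also asked for conditions under which exact reformulations are possible.

Their test problem suggests where to look. Consider the system $x(t+1)=Ax(t)+Bu(t)$ with $\|u(t)\|\le1$, where $A\in\mathbb R^{n\times n}$ is known and $B\in\mathbb R^{n\times d}$ is random. The search for a small ellipsoid $\{x:x^TZx\le1\}$ that is invariant with high probability leads to

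$$
\begin{array}{ll}
\text{maximize}&\ln\det Z\\
\text{subject to}&\Pr\left(\begin{bmatrix}(1-\lambda)I-B^TZB&-B^TZA\\-A^TZB&\lambda Z-A^TZA\end{bmatrix}\succeq\mathbf 0\right)\ge1-\epsilon,\\
&Z\succ\mathbf 0,\quad\lambda\in[0,1].
\end{array}\tag{1.1}
$$

In [5], where $d=1$, the multiplier $\lambda$ is restricted to a grid and the chance constraint is approximated at each grid point.

The difficulty is already present when $A=\mathbf 0$ and $\lambda=0$. The feasible set is then

$$
\mathcal Z_\epsilon=\{Z\succ\mathbf 0:p(Z)\ge1-\epsilon\},\qquad\text{where }p(Z)=\Pr(B^TZB\preceq I).\tag{1.2}
$$

Suppose that $B$ is Gaussian. In the variable $Z$ the objective is concave, but we shall see that the feasible set need not be convex, however small $\epsilon$ is. In the variable $Z^{-1}$ the feasible set is convex by Prékopa's theorem, but the function being maximized is convex as well. These two choices interpolate between decisions by the arithmetic and the harmonic mean, respectively. Between them lies the matrix geometric mean, along which $\ln\det Z$ is affine. This leads to our question:

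*Is the chance constraint itself preserved by geometric means?*

### 1.1. Related Work

The classical exact results cover one Gaussian linear inequality with $\epsilon\le1/2$ [12], and constraints that are jointly convex in the decision and a log–concave perturbation [20]. Lubin, Bienstock and Vielma [17] added two–sided Gaussian linear inequalities and gave a nonconvex quadratic example. Henrion and Strugarek [9], van Ackooij and Malick [21] and Laguel et al. [15] studied *eventual convexity*, which is convexity for all sufficiently small $\epsilon$. Their criteria rely on separable structure, or on generalized concavity along rays in a spherical–radial decomposition. All these results concern ordinary convexity, which $\mathcal Z_\epsilon$ does not have in general.

The closest results on geometric means come from convex geometry. The (B)–theorem of Cordero–Erausquin, Fradelizi and Maurey [6] says that the standard Gaussian measure of $\mathrm{diag}(e^{x_1},\ldots,e^{x_m})K$ is log–concave in $x$ when $K$ is convex and origin–symmetric. Combined with orthogonal invariance and log–majorization, it answers our question when $B$ has independent standard Gaussian entries. Milman, Nakamura and Tsuji [18] recently recovered and extended the (B)–theorem through an inequality for Gaussian measures with different covariances. Without symmetry, the (B)–inequality fails in general; see, e.g., [1]. In (1.1) the mean of $B$ is the nominal input matrix, which is typically much larger than the noise. Proposition 4.5 shows that the answer then depends on $\epsilon$, so it cannot come from a log–concavity statement valid at all probability levels.

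Our argument uses the second–variation approach to Prékopa's theorem [4, 2, 6], whose boundary version was developed by Kolesnikov and Milman [13]. Hosle, Kolesnikov and Livshyts [11] absorbed an unfavorable boundary term into the interior terms of such a formula. They obtained the Gaussian log–Brunn–Minkowski inequality for symmetric convex sets in $\mathbb R^m$ that contain a ball of radius $\sqrt{(m+1)/2}$; a related trace inequality appears in [10]. We follow the same strategy. However, an inradius of order $\sqrt m$ is guaranteed only at risk levels exponentially small in $m$, so we need a trace inequality that does not involve the dimension.

### 1.2. Our Contributions

We first prove a general log–concavity theorem (Theorem 3.2). Let $\xi$ be a standard Gaussian vector. Suppose that $f(x,\xi)$ is convex and of polynomial growth in $\xi$, and becomes jointly convex when $\kappa\|\xi\|^2/2$ is added. Then $\Pr(f(x,\xi)\le0)$ is log–concave on any open convex set where

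$$
\mathbb E\left[-f(x,\xi)\mid f(x,\xi)\le0\right]>\kappa .
$$

The threshold $\kappa$ is sharp at every probability level.

We then answer the question above (Theorem 4.2). If $B$ is a nondegenerate Gaussian matrix with Kronecker product covariance and $\epsilon\le0.1$, then $\mathcal Z_\epsilon$ is closed under geometric means, whatever $n$, $d$ and $\mathbb E[B]$ may be. For other nonsingular covariances, the admissible risk level depends only on how far the covariance is from a Kronecker product. Counterexamples show that the arithmetic mean can fail for every $\epsilon$, and the geometric mean for every $\epsilon\ge0.48$.

Finally, under the same assumptions on $B$ and $\epsilon$, and for a nonzero matrix $A$ with spectral radius less than 1, we show that (1.1) has a unique local optimum (Theorem 5.1). We also give an iterative procedure with a global convergence bound (Proposition 5.2). These assumptions hold for both Gaussian instances studied in [5]. To our knowledge, these are the first exact results of this kind for (1.1).

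### 1.3. Outline of the Paper

Section 2 fixes notation and recalls the geometric mean. Section 3 proves the general log–concavity theorem. Section 4 applies it to (1.2) and gives the counterexamples. Section 5 treats (1.1), and Section 6 lists what remains open.

## 2. Preliminaries

We write $\mathcal S^n$ and $\mathcal S^n_{++}$ for the symmetric and the positive definite $n\times n$ matrices. The Euclidean and spectral norms are denoted by $\|\cdot\|$, and the Frobenius norm by $\|\cdot\|_F$. The letter $\zeta$ denotes a standard Gaussian random variable, with density $\varphi$ and distribution function $\Phi$. A Gaussian vector or matrix is *nondegenerate* if its covariance is nonsingular.

For $X,Y\in\mathcal S^n_{++}$ and $s\in[0,1]$, the *weighted geometric mean* is

$$
X\#_sY=X^{1/2}\left(X^{-1/2}YX^{-1/2}\right)^sX^{1/2}.
$$

Equivalently, if $X=M^TM$ and $Y=M^T\Lambda M$ with $\Lambda$ diagonal, then $X\#_sY=M^T\Lambda^sM$. The definition extends to positive semidefinite matrices by decreasing limits. A subset of $\mathcal S^n_{++}$ is *geodesically convex* if it is closed under $\#_s$ for all $s\in[0,1]$.

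**Fact 2.1.** (Properties of the Geometric Mean [14, 3]) *For positive semidefinite $X,X',Y,Y'$, scalars $a,b>0$ and any square matrix $A$, we have*

$$
(aX)\#_s(bY)=a^{1-s}b^s(X\#_sY),\qquad X\#_sY\preceq(1-s)X+sY,
$$

$$
(X+X')\#_s(Y+Y')\succeq X\#_sY+X'\#_sY',\qquad(AXA^T)\#_s(AYA^T)\succeq A(X\#_sY)A^T .
$$

*The last relation is an equality if $A$ is invertible. If $X,Y\succ\mathbf 0$, then $(X\#_sY)^{-1}=X^{-1}\#_sY^{-1}$ and $\det(X\#_sY)=(\det X)^{1-s}(\det Y)^s$.*

**Fact 2.2.** (Prékopa's Theorem [20]) *If $\xi$ is a Gaussian vector in $\mathbb R^m$ and $C\subset\mathbb R^k\times\mathbb R^m$ is closed and convex, then $x\mapsto\Pr((x,\xi)\in C)$ is log–concave.*

Our thresholds are expressed through the quantile function $q$ of $\zeta^2$. For $\alpha\in(0,1)$, set

$$
\Psi(\alpha)=\int_0^\alpha\left(q(\alpha)-q(u)\right)du,\qquad\psi(\alpha)=\frac{\Psi(\alpha)}{\alpha},
$$

and let $\Psi(0)=0$. The density of $\zeta^2$ is decreasing, so $\Psi'(\alpha)=\alpha q'(\alpha)$ is strictly increasing. Hence $\Psi$ is convex, and $\psi$ is continuous and strictly increasing. Integration by parts gives

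$$
\psi(\alpha)=z^2-1+\frac{2z\varphi(z)}{\alpha},\qquad\text{where }z=\sqrt{q(\alpha)}.
$$

For $\omega\ge1$, define $\alpha_\omega\in(0,1)$ by $\psi(\alpha_\omega)=2\omega$. Since $\psi(0.9)=2.08\ldots$ and $\psi>q-1$, we have

$$
\alpha_1<0.9\qquad\text{and}\qquad\alpha_\omega<\Pr(\zeta^2\le2\omega+1).\tag{2.1}
$$

## 3. Log–Concavity for Constraints That Are Not Jointly Convex

Throughout this section, $\xi$ is a standard Gaussian vector in $\mathbb R^m$.

### 3.1. The Mean Slack and Two Tools

**Definition 3.1.** *Let $f:\mathbb R^m\to\mathbb R$ be convex, and let $t>\inf f$. The* mean slack *of $f$ at level $t$ is*

$$
e_f(t)=\mathbb E\left[t-f(\xi)\mid f(\xi)\le t\right].
$$

The function $G(t)=\Pr(f(\xi)\le t)$ is log–concave by Fact 2.2, and $e_f(t)=\int_0^\infty G(t-r)/G(t)\,dr$. It follows that $e_f$ is nondecreasing.

We shall use two known results. The first is the localization lemma of Lovász and Simonovits [16], in the form that follows from the extreme point theorem of Fradelizi and Guédon [8].

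**Fact 3.1.** (Localization) *Let $g_1,g_2$ be continuous functions on a convex body $K\subset\mathbb R^m$ with $\int_Kg_1\ge0$ and $\int_Kg_2>0$. Then there is a probability measure $\nu$ on $K$ with $\int g_1\,d\nu\ge0$ and $\int g_2\,d\nu>0$ that is either a point mass or has a log–affine density on a segment.*

**Fact 3.2.** (Bochner Identity and Density of the Range; see [6]) *Let $\mu$ be the probability measure with density proportional to $e^{-W}$, where $W:\mathbb R^m\to\mathbb R$ is smooth and $\nabla^2W\succeq I$. Let $Lu=\Delta u-\nabla W^T\nabla u$. For $u\in C_c^\infty(\mathbb R^m)$ and smooth $g$, we have*

$$
\mathbb E_\mu[g\,Lu]=-\mathbb E_\mu\left[\nabla g^T\nabla u\right],\qquad\mathbb E_\mu\left[(Lu)^2\right]=\mathbb E_\mu\left[\|\nabla^2u\|_F^2+\nabla u^T(\nabla^2W)\nabla u\right].
$$

*Moreover, $\{Lu:u\in C_c^\infty(\mathbb R^m)\}$ is dense in the mean–zero subspace of $L^2(\mu)$.*

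### 3.2. Main Theorem

**Theorem 3.2.** *Let $D\subset\mathbb R^k$ be open and convex, and let $\kappa>0$. Let $f:D\times\mathbb R^m\to\mathbb R$ have at most polynomial growth in its second argument, locally uniformly in the first. Suppose that*

*(a) $f(x,\cdot)$ is convex for each $x\in D$;*

*(b) $(x,y)\mapsto f(x,y)+\kappa\|y\|^2/2$ is convex on $D\times\mathbb R^m$;*

*(c) $\inf f(x,\cdot)<0$ and $e_{f(x,\cdot)}(0)>\kappa$ for each $x\in D$.*

*Then $x\mapsto\Pr(f(x,\xi)\le0)$ is log–concave on $D$.*

**Remark.** The threshold in (c) cannot be lowered. For $k=m=1$ and any $a\in\mathbb R$, the function

$$
f(x,y)=(y-a)(1-\kappa x)-x+\kappa x^2/2
$$

satisfies (a) and (b). Its mean slack at $x=0$ is $e=a+\varphi(a)/\Phi(a)$, and $\Pr(f(x,\xi)\le0)=\Phi(a+x+\kappa x^2/2+O(x^3))$. The second derivative of the logarithm at $x=0$ is $(\kappa-e)\varphi(a)/\Phi(a)$, which is positive as soon as $e<\kappa$.

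The main ingredient of the proof is the following trace inequality. One should think of $h(f)$ as a smoothed indicator of $\{f\le0\}$, so that the left–hand side is concentrated near the boundary of that set.

**Proposition 3.3.** *Let $f:\mathbb R^m\to\mathbb R$ be convex and continuously differentiable, with bounded sublevel sets and $\min f<0$. Let $h:\mathbb R\to\mathbb R$ be continuously differentiable, nonincreasing and constant on $(-\infty,0]$, with $h(+\infty)=0$. Then, for every $v\in C_c^1(\mathbb R^m)$,*

$$
e_f(0)\cdot\mathbb E\left[-h'(f)\,v^2\right]\le\mathbb E\left[h(f)\left(\|\nabla v\|^2+v^2\right)\right],\tag{3.1}
$$

*where $f$ and $v$ are evaluated at $\xi$.*

*Proof. Step 1: an interval.* Let $\rho=e^{-V}$ on $[a,b]$, where $V''=1$, and let $\bar x$ be the barycenter of $\rho$ on $[a,b]$. We claim that every $v\in C^1[a,b]$ satisfies

$$
(b-\bar x)\rho(b)v(b)^2+(\bar x-a)\rho(a)v(a)^2\le\int_a^b\left(v'^2+v^2\right)\rho.\tag{3.2}
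$$

Consider the Stein kernel $\tau(x)=\rho(x)^{-1}\int_a^x(\bar x-y)\rho(y)\,dy$. It vanishes at $a$ and $b$, and $\tau'=V'\tau+\bar x-x$. Hence $g=1-\tau$ satisfies

$$
g''-V'g'=g,\qquad g(a)=g(b)=1,\qquad g'(a)=a-\bar x,\qquad g'(b)=b-\bar x .
$$

At an interior minimum of $g$ we have $g'=0$ and $g=g''\ge0$. The value $0$ is impossible there, since $g=g'=0$ at one point would force $g\equiv0$. Thus $g>0$. The function $U=g'/g$ satisfies $U'-V'U+U^2=1$, and therefore

$$
(U\rho v^2)'=\rho\left(v^2+v'^2-(v'-Uv)^2\right).
$$

Integration over $[a,b]$ gives (3.2).

*Step 2: a thin layer.* Let $t\ge0$ and $0<\eta<e_f(t)$, and suppose that $h'$ is supported in $[t-\eta,t]$. We prove (3.1) with $c=e_f(t)-\eta$ in place of $e_f(0)$.

Let $K=\{f\le t\}$, and let $\bar f=t-e_f(t)$ be the Gaussian mean of $f$ on $K$. If the inequality fails, then Fact 3.1 applies to

$$
g_1(y)=(\bar f-f)\,e^{-\|y\|^2/2},\qquad g_2(y)=\left[-c\,h'(f)v^2-h(f)\left(\|\nabla v\|^2+v^2\right)\right]e^{-\|y\|^2/2}.
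$$

The measure $\nu$ cannot be a point mass. Indeed, $g_1(y)\ge0$ implies $f(y)\le\bar f<t-\eta$, and then $g_2(y)\le0$. So $\nu$ lives on a segment $J$, which we parametrize by arc length. Its density multiplied by $e^{-\|y\|^2/2}$ has the form $\rho=e^{-V}$ with $V''=1$, and the $\rho$–mean of $f$ on $J$ is at most $\bar f$.

Fix $r\in[t-\eta,t]$. The set $J_r=\{x\in J:f(x)\le r\}$ is a nondegenerate interval, and the $\rho$–mean of $f$ on $J_r$ is again at most $\bar f$. By Jensen's inequality, the barycenter $\bar x$ of $J_r$ satisfies $f(\bar x)\le\bar f$. Any $x\in J$ with $f(x)=r$ is an endpoint of $J_r$, and convexity gives

$$
|f'(x)|\,|x-\bar x|\ge r-f(\bar x)\ge c,
$$

where primes denote derivatives along $J$. It now follows from (3.2) that

$$
c\sum_{x\in J:\,f(x)=r}\frac{\rho(x)v(x)^2}{|f'(x)|}\le\int_{J_r}\left(v'^2+v^2\right)\rho .
$$

We multiply by $-h'(r)$ and integrate over $r$ to obtain

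$$
c\int_J-h'(f)\,v^2\rho\le\int_Jh(f)\left(v'^2+v^2\right)\rho .
$$

Since $|v'|\le\|\nabla v\|$, this contradicts $\int g_2\,d\nu>0$.

*Step 3: general $h$.* Let $0<\eta<e_f(0)$. A continuous partition of unity applied to $h'$ gives $h=\sum_jh_j$, where each $h_j$ is as in Step 2 for some $t_j\ge0$. Since $e_f(t_j)\ge e_f(0)$, summation over $j$ yields (3.1) with constant $e_f(0)-\eta$. Now let $\eta\to0$. □

*Proof of Theorem 3.2.* By restricting to lines, we may assume that $k=1$. It suffices to prove log–concavity on an arbitrary compact interval $D_0\subset D$.

We first reduce to the smooth case. By (b), $f$ is continuous. Let $f_\delta$ be obtained by convolving $f$ with a smooth probability density supported in the ball of radius $\delta$, and then adding $\delta\|y\|^2$. For small $\delta$ and for $x$ in a neighborhood of $D_0$, this function is smooth and satisfies (a) and (b). Its derivatives have polynomial growth, and its sublevel sets in $y$ are bounded.

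Suppose that $\delta_i\to0$ and $x_i\to x\in D_0$. Then $f_{\delta_i}(x_i,\cdot)\to f(x,\cdot)$ pointwise. The set $\{f(x,\cdot)=0\}$ is the boundary of a convex set and thus has measure zero. Hence

$$
\Pr(f_{\delta_i}(x_i,\xi)\le0)\to\Pr(f(x,\xi)\le0),
$$

and Fatou's lemma gives $\liminf_ie_{f_{\delta_i}(x_i,\cdot)}(0)\ge e_{f(x,\cdot)}(0)>\kappa$. By compactness, $f_\delta$ satisfies (c) on $D_0$ for all small $\delta$. Since log–concavity passes to pointwise limits, we may replace $f$ by $f_\delta$.

Now fix a smooth convex function $\beta$ that vanishes on $(-\infty,0]$, is positive on $(0,\infty)$, and is affine on $[1,\infty)$. For $j\ge1$, set

$$
W(x,y)=j\beta(f(x,y))+\frac{\|y\|^2}{2},\qquad F_j(x)=\int e^{-W(x,y)}\,dy .
$$

Then $F_j(x)\to(2\pi)^{m/2}\Pr(f(x,\xi)\le0)$ as $j\to\infty$, so it is enough to show that each $F_j$ is log–concave.

Fix $x\in D_0$, and let $\mu$ and $L$ be associated with $W(x,\cdot)$ as in Fact 3.2. Dots denote derivatives in $x$, and $\nabla$ acts on $y$. We have

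$$
-(\ln F_j)''(x)=\mathbb E_\mu[\ddot W]-\mathrm{Var}_\mu(\dot W).
$$

For $u\in C_c^\infty(\mathbb R^m)$, put $R_u=\dot W-\mathbb E_\mu[\dot W]-Lu$. Expanding $\mathbb E_\mu[R_u^2]$ by Fact 3.2, we get

$$
-(\ln F_j)''(x)+\mathbb E_\mu[R_u^2]=\mathbb E_\mu\left[\ddot W+2\nabla\dot W^T\nabla u+\nabla u^T(\nabla^2W)\nabla u+\|\nabla^2u\|_F^2\right].\tag{3.3}
$$

The first three terms on the right form the Hessian of $W$ in the direction $(1,\nabla u)$. By (b) and the inequalities $\beta',\beta''\ge0$, their sum is at least $(1-\kappa j\beta'(f))\|\nabla u\|^2$. Thus the right–hand side of (3.3) is at least

$$
\sum_{i=1}^m\mathbb E_\mu\left[\|\nabla v_i\|^2+v_i^2-\kappa j\beta'(f)\,v_i^2\right],\qquad\text{where }v_i=\partial u/\partial y_i .
$$

Each summand is nonnegative, by (c) and Proposition 3.3 with $h=e^{-j\beta}$. Finally, Fact 3.2 allows us to make $\mathbb E_\mu[R_u^2]$ arbitrarily small. Hence $(\ln F_j)''(x)\le0$. □

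## 4. Quadratically Perturbed Matrix Inequalities: From Mean Slack to Geodesic Convexity

### 4.1. General Results

**Definition 4.1.** *A Gaussian matrix $B\in\mathbb R^{n\times d}$ satisfies* covariance condition (K) with parameter $\omega\ge1$ *if there exist $\Sigma\in\mathcal S^n_{++}$ and $\Gamma\in\mathcal S^d_{++}$ such that*

$$
\Gamma\otimes\Sigma\preceq\mathrm{Cov}(\mathrm{vec}\,B)\preceq\omega\,(\Gamma\otimes\Sigma).
$$

Every nondegenerate Gaussian matrix satisfies (K) for some $\omega$. One can take $\omega=1$ if $d=1$, or if the entries of $B$ are independent and have a common variance. No restriction is placed on the mean.

**Theorem 4.2.** *Let $B$ satisfy (K) with parameter $\omega$, and let $0<\epsilon<1-\alpha_\omega$. Then the set $\mathcal Z_\epsilon$ in (1.2) is geodesically convex. Moreover, for distinct $Z_0,Z_1\in\mathcal Z_\epsilon$ and $s\in(0,1)$,*

$$
p(Z_0\#_sZ_1)>p(Z_0)^{1-s}\,p(Z_1)^s.\tag{4.1}
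$$

**Remarks.**

1. By (2.1), the assumption on $\epsilon$ holds when $\omega=1$ and $\epsilon\le0.1$. For general $\omega$, it holds when $\epsilon\le\Pr(\zeta^2>2\omega+1)$.
2. Geodesic convexity is preserved by intersections. The feasible set therefore remains geodesically convex if the constraint is imposed for every law in an arbitrary family of Gaussian laws satisfying (K) with parameter $\omega$.

We shall see that the convexity defect along geodesics is of order $\|Z\|$. The next proposition provides a mean slack of the same order, uniformly in the mean and the dimensions. The integration along exterior normals in its proof is borrowed from Nazarov [19].

**Proposition 4.3.** *Let $w\in\mathbb R^d$ be Gaussian with arbitrary mean and identity covariance. Let $S\in\mathcal S^d$ and $Y=\lambda_{\max}(ww^T+S)$. Then*

$$
\mathbb E\left[\max\{-Y,0\}\right]\ge\Psi(\Pr(Y\le0)).
$$

*Proof.* After a rotation, we may assume that $\lambda_{\max}(S)I-S=\mathrm{diag}(c_1,\ldots,c_d)$, where $\min_ic_i=0$. Put $Y_0=Y-\lambda_{\max}(S)$. For $t>0$, the event $Y_0\le t$ is the event that $w$ lies in the ellipsoid

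$$
E_t=\left\{y\in\mathbb R^d:\sum_{i=1}^d\frac{y_i^2}{c_i+t}\le1\right\}.
$$

Let $G(t)=\Pr(w\in E_t)$. Since some $c_i$ vanishes, $G(0+)=0$. The set $E_t$ is invariant under sign changes of the coordinates. In computing $G$, we may therefore replace the density of $w$ by its average over these sign changes, which is

$$
\rho(y)=\mathrm{const}\cdot e^{-\|y\|^2/2}\prod_{i=1}^d\cosh\left(\mathbb E[w_i]\,y_i\right).
$$

For $y\in\partial E_t$, let $\nu$ be the outer unit normal, and let

$$
\eta=y^T\nu=\left(t+\sum_{i=1}^dc_i\nu_i^2\right)^{1/2}\ge\sqrt t
$$

be the support function of $E_t$ at $\nu$. As $t$ increases, the boundary moves with normal velocity $1/(2\eta)$. Hence

$$
G'(t)=\int_{\partial E_t}\frac{\rho}{2\eta}\,d\sigma>0,
$$

where $\sigma$ is surface measure (counting measure if $d=1$).

Since $\nu_iy_i\ge0$ for all $i$, the hyperbolic cosines do not decrease along the ray $y+r\nu$, $r\ge0$. Thus $\rho(y+r\nu)\ge\rho(y)e^{-r\eta-r^2/2}$. By convexity, $(y,r)\mapsto y+r\nu$ parametrizes the complement of $E_t$ with Jacobian at least 1. The function $H(\eta)=\int_0^\infty e^{-r-r^2/(2\eta^2)}\,dr$ is increasing, so

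$$
1-G(t)\ge\int_{\partial E_t}\frac{\rho}{\eta}\,H(\eta)\,d\sigma\ge2H(\sqrt t)\,G'(t).\tag{4.2}
$$

When $d=1$ and $\mathbb E[w]=0$, both inequalities are equalities, and $G$ is the distribution function $G_0$ of $\zeta^2$. Integrating the resulting comparison $G'/(1-G)\le G_0'/(1-G_0)$ gives $G\le G_0$. Hence the quantile function $\tilde q$ of $Y_0$ satisfies $\tilde q\ge q$. Using (4.2) again, we find that

$$
\tilde q'(u)\ge\frac{2H\big(\sqrt{\tilde q(u)}\big)}{1-u}\ge\frac{2H\big(\sqrt{q(u)}\big)}{1-u}=q'(u).
$$

Let $\alpha=\Pr(Y\le0)<1$. If $\alpha=0$, there is nothing to prove. Otherwise $\tilde q(\alpha)=-\lambda_{\max}(S)$, and

$$
\mathbb E\left[\max\{-Y,0\}\right]=\int_0^\alpha\left(\tilde q(\alpha)-\tilde q(u)\right)du\ge\Psi(\alpha).\qquad\square
$$

*Proof of Theorem 4.2.* Put $C=\Sigma^{-1/2}B\Gamma^{-1/2}$ and $T=\Gamma^{-1}$, and replace $Z$ by $\Sigma^{1/2}Z\Sigma^{1/2}$. This change of variable preserves geometric means. We may thus assume that

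$$
p(Z)=\Pr(C^TZC\preceq T),\qquad I\preceq\mathrm{Cov}(\mathrm{vec}\,C)\preceq\omega I .
$$

Write $C=C(\xi)=\bar C+\mathcal L\xi$, where $\xi\in\mathbb R^{nd}$ is standard Gaussian and the linear map $\mathcal L$ satisfies $\|\mathcal Lv\|_F^2\le\omega\|v\|^2$.

Given $Z_0$ and $Z_1$, choose an invertible $M$ such that both belong to the family

$$
Z(x)=M^T\mathrm{diag}(e^{x_1},\ldots,e^{x_n})M,\qquad x\in\mathbb R^n.
$$

Their geometric means then correspond to a segment in $\mathbb R^n$. Define

$$
f(x,\xi)=\lambda_{\max}\left(C(\xi)^TZ(x)C(\xi)-T\right),\qquad\pi(x)=p(Z(x))=\Pr(f(x,\xi)\le0).
$$

The substitution $X=\mathrm{diag}(e^{x_i/2})MC$ expresses $\pi(x)$ as an integral over the fixed compact set $\{X:X^TX\preceq T\}$. The integrand is positive for real $x$ and is an entire function of $x$. Hence $\pi$ is positive and real analytic.

*Step 1: the convexity defect.* The function $f$ is the maximum, over unit vectors $y\in\mathbb R^d$, of

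$$
f_y(x,\xi)=\sum_{i=1}^ne^{x_i}a_i^2-y^TTy,\qquad\text{where }a=MC(\xi)y .
$$

Each $f_y$ is convex in $\xi$. For a direction $(\delta,v)\in\mathbb R^n\times\mathbb R^{nd}$, put $b=M(\mathcal Lv)y$. The second derivative of $f_y$ in this direction is

$$
\sum_{i=1}^ne^{x_i}\left((\delta_ia_i+2b_i)^2-2b_i^2\right)\ge-2\,y^T(\mathcal Lv)^TZ(x)(\mathcal Lv)y\ge-2\omega\|Z(x)\|\,\|v\|^2.\tag{4.3}
$$

Thus $f$ satisfies conditions (a) and (b) of Theorem 3.2 on any ball on which $2\omega\|Z(x)\|\le\kappa$. It also has quadratic growth in $\xi$.

*Step 2: the mean slack.* Fix $Z=Z(x)$, and let $u$ be a unit eigenvector for its largest eigenvalue. The matrix $C$ has the same law as $N+C'$, where $N$ has independent standard Gaussian entries and is independent of $C'$. We use this representation and write

$$
C^TZC-T=\|Z\|\,(ww^T+S),\qquad w=C^Tu,\qquad S=\frac{C^T(Z-\|Z\|uu^T)C-T}{\|Z\|}.
$$

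Conditionally on $C'$ and $(I-uu^T)N$, the matrix $S$ is constant and $w$ is Gaussian with identity covariance. We apply Proposition 4.3 conditionally, and then Jensen's inequality for the convex function $\Psi$. This gives $\mathbb E[\max\{-f(x,\xi),0\}]\ge\|Z\|\,\Psi(\pi(x))>0$. In particular, $\inf f(x,\cdot)<0$ and

$$
e_{f(x,\cdot)}(0)\ge\|Z(x)\|\,\psi(\pi(x)).\tag{4.4}
$$

Suppose now that $\pi(x_0)>\alpha_\omega$. By continuity, there are a number $\kappa$ and an open ball around $x_0$ on which

$$
2\omega\|Z(x)\|<\kappa<\|Z(x)\|\,\psi(\pi(x)).
$$

By (4.3), (4.4) and Theorem 3.2, $\pi$ is log–concave on this ball.

*Step 3: from local to global.* Let $\mathbf 1$ be the all–ones vector. The function $r\mapsto\pi(x-r\mathbf 1)$ increases strictly from 0 to 1. Hence the equation $\pi(x-r(x)\mathbf 1)=1-\epsilon$ defines a continuous function $r$ on $\mathbb R^n$.

Fix $x$, and let $x',x''$ be sufficiently close to it. Since $1-\epsilon>\alpha_\omega$, the points $x'-r(x')\mathbf 1$ and $x''-r(x'')\mathbf 1$ lie in a ball on which $\pi$ is log–concave. Thus $\pi\ge1-\epsilon$ at their midpoint, which means that

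$$
r\left(\frac{x'+x''}{2}\right)\le\frac{r(x')+r(x'')}{2}.
$$

So $r$ is locally convex, and therefore convex. It follows that $\{\pi\ge1-\epsilon\}=\{r\le0\}$ is convex, which proves that $\mathcal Z_\epsilon$ is geodesically convex. By Step 2, $\ln\pi$ is concave on this set.

It remains to prove strictness in (4.1). If $\ln\pi$ were affine on a nondegenerate segment, then by analyticity it would be affine on the whole line. Being nonpositive, it would be constant there. However, some coordinate $x_i$ tends to $+\infty$ in one direction of the line. For any fixed unit vector $y$, we then have $\pi(x)\le\Pr(e^{x_i}a_i^2\le y^TTy)\to0$, a contradiction. □

At smaller risk levels, the same argument applies to every power mean strictly between the geometric and the arithmetic mean.

**Corollary 4.4.** *Let $B$ satisfy (K) with parameter $\omega$. Let $\theta\in(0,1)$, $\omega'=\omega(1+\theta)/(1-\theta)$ and $0<\epsilon<1-\alpha_{\omega'}$. If $M^TM$ and $M^T\Lambda M$ belong to $\mathcal Z_\epsilon$, where $M$ is square and $\Lambda$ is diagonal, then*

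$$
M^T\left((1-s)I+s\Lambda^\theta\right)^{1/\theta}M\in\mathcal Z_\epsilon\qquad\text{for all }s\in[0,1].
$$

*Proof.* In the preceding proof, replace $e^{x_i}$ by $g(x_i)=x_i^{1/\theta}$, where $x_i>0$. Since

$$
g''\delta^2a^2+4g'\delta ab+2gb^2\ge\left(2g-\frac{4g'^2}{g''}\right)b^2=-2\,\frac{1+\theta}{1-\theta}\,g\,b^2,
$$

Steps 1 and 2 show that $\pi$ is locally log–concave where $\pi>\alpha_{\omega'}$. Define the continuous, positively homogeneous function $r>0$ by $\pi(x/r(x))=1-\epsilon$. The point $(x'+x'')/(r(x')+r(x''))$ is a convex combination of $x'/r(x')$ and $x''/r(x'')$. For $x',x''$ near a given point, this yields $r(x'+x'')\le r(x')+r(x'')$. Hence $r$ is convex on the positive orthant, and so is the set $\{\pi\ge1-\epsilon\}=\{r\le1\}$. □

### 4.2. Limits of the Results

The arithmetic mean ($\theta=1$) cannot be included in Corollary 4.4, and some bound on $\epsilon$ is needed in Theorem 4.2. Both obstructions occur for $d=1$, and thus for $\omega=1$.

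**Proposition 4.5.**

*(a) For every $\epsilon\in(0,1)$, there is a nondegenerate Gaussian vector $B\in\mathbb R^3$ for which $\mathcal Z_\epsilon$ is not convex.*

*(b) For every $\epsilon\in(0,1)$ with $\epsilon>\Pr(\zeta^2>1/2)=0.4795\ldots$, there is a nondegenerate Gaussian vector $B\in\mathbb R^2$ for which $\mathcal Z_\epsilon$ is not geodesically convex.*

*Proof.* Let $\zeta_0,\zeta_1,\zeta_2$ be independent standard Gaussian random variables. The probability that a nonzero quadratic polynomial in these variables is nonpositive depends continuously on its coefficients. Strict inequalities for such probabilities therefore survive small perturbations.

(a) Let $\Phi(a)=1-\epsilon$ and $k=(3a+2)/4$. Put $x=\zeta_1-a$ and $y=\zeta_2$, and consider the convex quadratics

$$
g_{s,c}=x+s\left((kx+y)^2+y-1\right)+c,
$$

where $s\downarrow0$ and $c=O(s^2)$. The complement of the box $|x|,|y|\le\ln(1/s)$ has probability $o(s^2)$. On this box, $g_{s,c}$ is increasing in $x$ and vanishes at

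$$
x^*(y)=-sY+2ks^2yY-c+o(s^2),\qquad\text{where }Y=y^2+y-1,
$$

uniformly in $y$. We have $\mathbb E[Y]=0$, $\mathbb E[yY]=1$ and $\mathbb E[Y^2]=3$. Expanding $\Phi(a+x^*(y))$ to second order and using $2k-3a/2=1$, we obtain

$$
\Pr(g_{s,c}\le0)=1-\epsilon+\varphi(a)(s^2-c)+o(s^2).
$$

For small $s$, this probability exceeds $1-\epsilon$ for both $g_0=g_{s,0}$ and $g_1=g_{5s,24s^2}$. It is less than $1-\epsilon$ for their average $g_{3s,12s^2}$.

Add the same small positive multiple of $\zeta_1^2+\zeta_2^2$ to $g_0$ and $g_1$, so that both are strictly convex. For small $\eta>0$, the polynomials $1+\eta g_i$ are then positive, and they equal $B^TZ_iB$ with $B=(1,\zeta_1,\zeta_2)^T$ and $Z_i\succ\mathbf 0$. Thus $Z_0$ and $Z_1$ are strictly feasible, while their average is infeasible. Replacing the first entry of $B$ by $1+\rho\zeta_0$ for small $\rho>0$ makes $B$ nondegenerate.

(b) Let $\Pr(|\zeta_1|\le r_0)=1-\epsilon$, so that $r_0^2<1/2$. For fixed $r>0$, the function

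$$
F(r,s)=\Pr\left((\zeta_1+s)^2\le r^2+\frac{s^2}{2}\right)=F(r,0)+\varphi(r)\left(\frac1{2r}-r\right)s^2+O(s^4)
$$

is even in $s$. We first choose a small $s>0$, and then $r$ slightly below $r_0$, so that $F(r,\pm s)>1-\epsilon>F(r,0)$. Let $B=(R,\zeta_1)^T$ and

$$
Z_t=\frac1{R^2+r^2}\exp\left(\begin{bmatrix}0&t/R\\t/R&0\end{bmatrix}\right).
$$

Then $Z_0=Z_{-s}\#_{1/2}Z_s$. As $R\to\infty$,

$$
(R^2+r^2)(B^TZ_tB-1)\to(\zeta_1+t)^2-r^2-t^2/2 .
$$

For large $R$, the matrices $Z_{\pm s}$ are therefore strictly feasible and $Z_0$ is infeasible. Finally, perturb the first entry of $B$ as in (a). □

## 5. Application to Minimum–Volume Invariant Ellipsoids

We now return to (1.1). Throughout this section we make the following assumptions:

1. (Stability) The matrix $A$ is deterministic and nonzero, and its spectral radius is less than 1.
2. (Risk Level) The Gaussian matrix $B$ satisfies (K) with parameter $\omega$, and $0<\epsilon<1-\alpha_\omega$.

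As in [5], the multiplier $\lambda$ is a decision variable and does not depend on the realization of $B$.

### 5.1. Uniqueness of the Local Optimum

Under our assumptions, the values $\lambda=0$ and $\lambda=1$ are infeasible. For $\lambda\in(0,1)$, the matrix inequality in (1.1) says that

$$
\left\|Z^{1/2}\begin{bmatrix}(1-\lambda)^{-1/2}B&\lambda^{-1/2}AZ^{-1/2}\end{bmatrix}\right\|\le1 .
$$

By passing to the transpose and putting $P=Z^{-1}$, we see that this is equivalent to

$$
BB^T\preceq Q(P,\lambda),\qquad\text{where }Q(P,\lambda)=(1-\lambda)\left(P-\lambda^{-1}APA^T\right).
$$

Let $\mathcal Q=\{Q\in\mathcal S^n:\Pr(BB^T\preceq Q)\ge1-\epsilon\}$. Problem (1.1) thus amounts to minimizing $\ln\det P$ over

$$
\mathcal F=\left\{(P,\lambda)\in\mathcal S^n_{++}\times(0,1):Q(P,\lambda)\in\mathcal Q\right\}.
$$

Let $\sigma^2$ be the smallest eigenvalue of $\mathrm{Cov}(\mathrm{vec}\,B)$, and put $c=\sigma^2q(1-\epsilon)$. For a unit vector $y$, the first entry of $B^Ty$ is Gaussian with variance at least $\sigma^2$, so the $(1-\epsilon)$–quantile of its square is at least $c$. Hence $Q\succeq cI$ for all $Q\in\mathcal Q$. It follows that $\mathcal Q=\{Z^{-1}:Z\in\mathcal Z_\epsilon\}$ and

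$$
P\succeq\frac{c}{1-\lambda}I\succeq cI\qquad\text{for all }(P,\lambda)\in\mathcal F.\tag{5.1}
$$

**Theorem 5.1.** *Under Assumptions 1 and 2, if $(P_0,\lambda_0),(P_1,\lambda_1)\in\mathcal F$ and $s\in[0,1]$, then*

$$
(P_s,\lambda_s)=\left(P_0\#_sP_1,\ \lambda_0^{1-s}\lambda_1^s\right)\in\mathcal F .
$$

*Problem (1.1) has a unique optimal solution, and it has no other local optimum.*

*Proof.* Let $Q_i=Q(P_i,\lambda_i)$, so that $P_i=Q_i/(1-\lambda_i)+AP_iA^T/\lambda_i$. By Fact 2.1,

$$
P_s\succeq\frac{Q_0\#_sQ_1}{(1-\lambda_0)^{1-s}(1-\lambda_1)^s}+\frac{AP_sA^T}{\lambda_s}.
$$

Equivalently,

$$
Q(P_s,\lambda_s)\succeq\gamma\,(Q_0\#_sQ_1),\qquad\text{where }\gamma=\frac{1-\lambda_0^{1-s}\lambda_1^s}{(1-\lambda_0)^{1-s}(1-\lambda_1)^s}.\tag{5.2}
$$

Hölder's inequality gives $\gamma\ge1$, with strict inequality if $\lambda_0\ne\lambda_1$ and $0<s<1$. By Theorem 4.2 and Fact 2.1, $Q_0\#_sQ_1\in\mathcal Q$. This proves the first assertion. Since $\ln\det P_s$ is affine in $s$, every local optimum is global.

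The set $\mathcal F$ is nonempty. Indeed, for $\lambda$ close to 1, the matrix $A/\sqrt\lambda$ has spectral radius less than 1, and then $Q(P,\lambda)=Q$ has a solution $P\succ\mathbf 0$ for any $Q\in\mathcal Q$. On a sublevel set of $\det P$ in $\mathcal F$, the bound (5.1) keeps $P$ in a compact subset of $\mathcal S^n_{++}$ and $\lambda$ away from 1. The inequality $APA^T\preceq\lambda P$ keeps $\lambda$ away from 0. Since $p$ is continuous, the sublevel set is compact, and an optimal solution exists.

Finally, suppose that $(P_0,\lambda_0)$ and $(P_1,\lambda_1)$ are both optimal. Then so is $(P_{1/2},\lambda_{1/2})$. If $\lambda_0\ne\lambda_1$ or $Q_0\ne Q_1$, then (5.2) and (4.1) show that the chance constraint is strict at this point. We could then multiply $P_{1/2}$ by a number slightly less than 1, contradicting optimality. Hence $\lambda_0=\lambda_1$ and $Q_0=Q_1$, so that

$$
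P_0-P_1=A(P_0-P_1)A^T/\lambda_0 .
$$

Since $P_0\succ AP_0A^T/\lambda_0$, the spectral radius of $A/\sqrt{\lambda_0}$ is less than 1. Therefore $P_0=P_1$. □

### 5.2. An Iterative Procedure

To compute the optimum, we repeatedly linearize the objective, as in the log–det heuristic of Fazel, Hindi and Boyd [7]. The idea that geodesic convexity can make such an iteration globally convergent is due to Weber and Sra [22].

**Procedure Iter_Trace**

1. (Initialization) Choose $(P_0,\lambda_0)\in\mathcal F$ and an accuracy $\delta>0$. Set $R=\max\{1,\ln\det(P_0/c)\}$ and $\eta=\delta^2/(16R^2)$.
2. For $t=0,1,\ldots$, find $(P_{t+1},\lambda_{t+1})\in\mathcal F$ such that
$$
\mathrm{tr}(P_t^{-1}P_{t+1})\le\min\left\{n,\ \inf_{(P,\lambda)\in\mathcal F}\mathrm{tr}(P_t^{-1}P)+\eta\right\}.
$$

Such a pair exists, because $(P_t,\lambda_t)$ is feasible and has value $n$.

**Proposition 5.2.** *Under Assumptions 1 and 2, the following hold.*

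*(a) For fixed $\lambda$, the minimization in Step 2 is a convex program in $P$. Its optimal value is a convex function of $\ln\lambda$.*

*(b) Let $(P^*,\lambda^*)\in\mathcal F$ be the optimal solution. Then $\ln\det P_t\le\ln\det P^*+\delta$ for all $t\ge16R^2/\delta$.*

*Proof.* (a) The set $\{(Q,B):BB^T\preceq Q\}$ is convex, so $\mathcal Q$ is convex by Fact 2.2. Since $Q(P,\lambda)$ is linear in $P$, the first claim follows. The second follows from Theorem 5.1 and the inequality $P\#_sP'\preceq(1-s)P+sP'$.

(b) Let $\Delta_t=\ln\det P_t-\ln\det P^*$. The inequality $\ln\det X\le\mathrm{tr}(X)-n$ for $X\succ\mathbf 0$ gives

$$
\Delta_{t+1}-\Delta_t\le\mathrm{tr}(P_t^{-1}P_{t+1})-n\le0.\tag{5.3}
$$

In particular, $\ln\det(P_t/c)\le R$ and $\ln\det(P^*/c)\le R$.

Let $\ell_1,\ldots,\ell_n$ be the logarithms of the eigenvalues of $P_t^{-1}P^*$, so that $\sum_i\ell_i=-\Delta_t$. By (5.1), the ordered eigenvalues of $P_t^{-1}P^*$ are bounded by those of $P^*/c$, and the latter are all at least 1. Hence the positive $\ell_i$ sum to at most $R$. Exchanging $P_t$ and $P^*$ shows that the negative $\ell_i$ sum to at least $-R$. It follows that $|\ell_i|\le R$, $\sum_i\ell_i^2\le2R^2$ and $\Delta_t\le R$.

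Take $s=\Delta_t/(4R^2)\in[0,1]$. By Theorem 5.1, $P_t\#_sP^*$ is feasible with a suitable multiplier. Since $e^z\le1+z+z^2$ for $|z|\le1$, we have

$$
\mathrm{tr}\left(P_t^{-1}(P_t\#_sP^*)\right)-n=\sum_{i=1}^n\left(e^{s\ell_i}-1\right)\le-s\Delta_t+2s^2R^2=-\frac{\Delta_t^2}{8R^2}.
$$

Together with (5.3) and the choice of $\eta$, this gives $\Delta_{t+1}\le\Delta_t-\Delta_t^2/(16R^2)$ whenever $\Delta_t>\delta$. Thus $1/\Delta_t$ increases by at least $1/(16R^2)$ per iteration until $\Delta_t\le\delta$, and the claim follows. □

Each iteration is therefore a one–dimensional convex search over convex programs, and every iterate is feasible for (1.1). No grid for $\lambda$ is needed, and the chance constraint is not replaced by a stronger one. Proposition 5.2 bounds only the number of iterations. The subproblems still involve Gaussian probabilities, and we do not claim that they have semidefinite representations.

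## 6. Conclusion

We have shown that the chance constraint $\Pr(B^TZB\preceq I)\ge1-\epsilon$ is geodesically convex for $\epsilon\le0.1$, whenever $B$ is a nondegenerate Gaussian matrix with Kronecker product covariance. The reason is that the failure of joint convexity along geodesics and the mean slack of the constraint are controlled by the same eigenvalue, and at these risk levels the slack is larger. For a nonzero stable state matrix, this gives the invariant ellipsoid problem (1.1) a unique local optimum.

Three questions remain open. First, the optimal universal risk threshold for $\omega=1$ lies between $0.1$ and $0.48$, and we have not determined it. Second, we do not know whether the dependence on $\omega$ is necessary. Third, our proof does not cover a random state matrix. That case leads to constraints such as $\Pr(A^TZA\preceq\lambda Z)\ge1-\epsilon$, in which the decision appears on both sides and the estimate (4.3) no longer applies.

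## REFERENCES

[1] B. Ammari. Sharp Gaussian Brunn–Minkowski Inequalities. Preprint, arXiv:2611.22749, 2026.

[2] K. Ball, F. Barthe, and A. Naor. Entropy Jumps in the Presence of a Spectral Gap. *Duke Mathematical Journal*, 119(1):41–63, 2003.

[3] R. Bhatia. *Positive Definite Matrices*. Princeton University Press, Princeton, NJ, 2007.

[4] H. J. Brascamp and E. H. Lieb. On Extensions of the Brunn–Minkowski and Prékopa–Leindler Theorems, Including Inequalities for Log Concave Functions, and with an Application to the Diffusion Equation. *Journal of Functional Analysis*, 22(4):366–389, 1976.

[5] S.-S. Cheung, A. M.-C. So, and K. Wang. Linear Matrix Inequalities with Stochastically Dependent Perturbations and Applications to Chance–Constrained Semidefinite Optimization. *SIAM Journal on Optimization*, 22(4):1394–1430, 2012.

[6] D. Cordero-Erausquin, M. Fradelizi, and B. Maurey. The (B) Conjecture for the Gaussian Measure of Dilates of Symmetric Convex Sets and Related Problems. *Journal of Functional Analysis*, 214(2):410–427, 2004.

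[7] M. Fazel, H. Hindi, and S. P. Boyd. Log–Det Heuristic for Matrix Rank Minimization with Applications to Hankel and Euclidean Distance Matrices. In *Proceedings of the American Control Conference*, pages 2156–2162, 2003.

[8] M. Fradelizi and O. Guédon. The Extreme Points of Subsets of $s$–Concave Probabilities and a Geometric Localization Theorem. *Discrete and Computational Geometry*, 31(2):327–335, 2004.

[9] R. Henrion and C. Strugarek. Convexity of Chance Constraints with Independent Random Variables. *Computational Optimization and Applications*, 41(2):263–276, 2008.

[10] O. Herscovici, G. V. Livshyts, L. Rotem, and A. Volberg. Stability and the Equality Case in the B–Theorem. arXiv:2305.17794, 2023.

[11] J. Hosle, A. V. Kolesnikov, and G. V. Livshyts. On the $L_p$–Brunn–Minkowski and Dimensional Brunn–Minkowski Conjectures for Log–Concave Measures. arXiv:2003.05282, 2020.

[12] S. Kataoka. A Stochastic Programming Model. *Econometrica*, 31(1–2):181–196, 1963.

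[13] A. V. Kolesnikov and E. Milman. Sharp Poincaré–Type Inequality for the Gaussian Measure on the Boundary of Convex Sets. arXiv:1601.02925, 2016.

[14] F. Kubo and T. Ando. Means of Positive Linear Operators. *Mathematische Annalen*, 246(3):205–224, 1980.

[15] Y. Laguel, W. van Ackooij, J. Malick, and G. Ramalho. On the Convexity of Level–Sets of Probability Functions. arXiv:2102.04052, 2021.

[16] L. Lovász and M. Simonovits. Random Walks in a Convex Body and an Improved Volume Algorithm. *Random Structures and Algorithms*, 4(4):359–412, 1993.

[17] M. Lubin, D. Bienstock, and J. P. Vielma. Two–Sided Linear Chance Constraints and Extensions. arXiv:1507.01995, 2015.

[18] E. Milman, S. Nakamura, and H. Tsuji. Gaussian Inequalities with Different Covariance Matrices: The Heterovariant Gaussian Brunn–Minkowski Inequality. Preprint, arXiv:2610.13596, 2026.

[19] F. Nazarov. On the Maximal Perimeter of a Convex Set in $\mathbb R^n$ with Respect to a Gaussian Measure. In *Geometric Aspects of Functional Analysis*, volume 1807 of *Lecture Notes in Mathematics*, pages 169–187. Springer, Berlin, 2003.

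[20] A. Prékopa. On Logarithmic Concave Measures and Functions. *Acta Scientiarum Mathematicarum*, 34:335–343, 1973.

[21] W. van Ackooij and J. Malick. Eventual Convexity of Probability Constraints with Elliptical Distributions. *Mathematical Programming*, 175:1–27, 2019.

[22] M. Weber and S. Sra. Global Optimality for Euclidean CCCP under Riemannian Convexity. In *Proceedings of the 40th International Conference on Machine Learning*, 2023.
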